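# How Fast Does a Skip Connection Flatten the Loss Landscape?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sub-level sets of a deep ReLU network with a skip connection, first-layer width $m$ and input dimension $n\ge2$. Wang, Shen, Zhao and Zhang stated that, above the optimal loss of a two-layer network with $l$ neurons, these sets are connected up to a gap $O((l/m)^{1/n})$. For two-layer networks, Baturin obtained $O((l/m)^{1/(n-1)})$. We prove the bound
$$O\big(l^{\frac{n}{2(n-1)}}\,m^{-\frac{n+1}{n-1}}\big),$$
and also $O(\sqrt l/m)$ with a constant independent of $n$. Over convex Lipschitz losses, the first bound is optimal up to a constant for fixed $l$, and up to $m^{\epsilon}$ for all $l\le m/2$. We also show that the earlier skip-connection theorem needs a correction: if the inner weights of the residual branch are penalized, the comparison level has to be raised.

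## 1 Introduction

A residual network [He et al., 2016] contains a shallower network, obtained by switching off the residual branch. Its optimal loss is therefore at least as good. Training moves the parameters in small steps, however, so it also matters how far the loss must rise along a path to the shallow optimum. This leads to two questions:

1. How quickly does this rise vanish as the network becomes wider?
2. Are there learning problems on which it vanishes no faster?

Following Wang et al. [2020], we compare
$$f_1(\xi,x)=W_2\big[\sigma(W_1x)+V_1g(\theta,V_2\sigma(W_1x))\big],\qquad f_2(\xi,x)=W_2\sigma(W_1x).$$
Here $\sigma$ is the ReLU, $g$ is a deep ReLU network and $W_1\in\mathbb R^{m\times n}$. Let $e(l)$ be the optimal regularized loss of $f_2$ with $l$ neurons, and put
$$\Delta(m,l)=l^{\frac{n}{2(n-1)}}\,m^{-\frac{n+1}{n-1}}.$$

**Theorem 1 (informal).** *Let the loss be convex and locally Lipschitz, and let $l\le m/2$. Take two parameters of loss at most $\lambda$, where $\lambda$ is at least $e(l)$ plus the penalty, if any, on the inner weights of either residual branch. Then they are joined by a path of loss at most $\lambda+O(\Delta(m,l))$. For $l=m^\eta$, the resulting exponent $\frac{\eta n-2(n+1)}{2(n-1)}$ is the best possible for every $\eta\in[0,1)$.*

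The table compares the gaps. Its last column includes levels arbitrarily close to the infinite-width two-layer optimum.

| | general $l$ | fixed level | uniform in the level |
|---|---|---|---|
| Wang et al. [2020], as stated | $(l/m)^{1/n}$ | $m^{-1/n}$ | not given |
| Baturin [2026], two layers | $(l/m)^{1/(n-1)}$ | $m^{-1/(n-1)}$ | $m^{-1/(n+1)}$ |
| **Our upper bound** | $\Delta(m,l)$ | $m^{-1-\frac2{n-1}}$ | $m^{-\frac12-\frac3{2(n-1)}}$ |
| **Our lower bound** | $\Delta(m,l)m^{-\epsilon}$ | $m^{-1-\frac2{n-1}}$ | $m^{-\frac12-\frac3{2(n-1)}-\epsilon}$ |

The earlier bounds become small only at widths exponential in $n$. Our bound $O(\sqrt l/m)$ removes this requirement.

## 2 Related Work

Freeman and Bruna [2017] introduced the strategy that we follow: vacate $l$ neurons, place a good small network in them, and interpolate the output layer. They vacate neurons by merging a cluster of nearly parallel ones. Wang et al. [2020] applied this to $f_1$. Baturin [2026] treated two-layer networks with convex Lipschitz losses, and his rates are the best we know for arbitrary endpoints in that setting. Other connectivity theorems require dropout stability or training by SGD [Kuditipudi et al., 2019; Shevchenko and Mondelli, 2020], or a width comparable to the sample size [Nguyen, 2019; Wang, Lacotte and Pilanci, 2022]. The last paper removes neurons by Carathéodory reweighting, which we use within small groups.

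For skip connections, Shamir [2018] and Kawaguchi and Bengio [2019] compare local minima with linear predictors. Zimmermann et al. [2026] show that a linear skip removes a class of spurious minima for Gaussian inputs and planar teachers.

Our pruning method comes from the approximation of zonoids. Random rounding that preserves linear moments in small cells appears in Bourgain and Lindenstrauss [1988], and its combination with low crossing numbers in Matoušek [1996]. Bach [2017] and Siegel [2025] derive approximation rates for ReLU networks from this theory. Those results compress an entire network, whereas we need the cost of removing only $l$ of its $m$ neurons. We obtain it from two nested partitions. Our general lower bound uses Maurey's sampling method [Pisier, 1981] inside a counting argument.

## 3 Preliminaries: Sub-level Sets, Gaps and Depth

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Set
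$$d=n-1,\qquad \beta=\frac{d+1}{2d},\qquad\text{so that}\quad \Delta(m,l)=l^\beta m^{-1-2/d}.$$
For $p\in\mathbb R^d$ let $\bar p=(p,1)$. Let $\pi$ be the uniform probability measure on $S^{n-1}$, and define $c_\pi\in(0,1)$ by $\mathbb E_\pi\sigma(w\cdot x)=c_\pi|w|$.

The parameters are $\xi=(W_1,W_2,V_1,V_2,\theta)$, with $W_2\in\mathbb R^{d_y\times m}$, $V_2\in\mathbb R^{d_g\times m}$ and $V_1\in\mathbb R^{m\times d_o}$. The branch is $g(\theta,z)=\theta_H\sigma(\theta_{H-1}\cdots\sigma(\theta_1z))$, with $H\ge1$. Let $w_{1,i}$ be the rows of $W_1$, and let $w_{2,i},v_{2,i}$ be the columns of $W_2,V_2$. We split the regularizer of Wang et al. into two parts:
$$R_{\rm out}=\sum_i\|w_{2,i}\|_1|w_{1,i}|+\|W_2V_1\|_1,\qquad R_{\rm in}=\sum_i\|v_{2,i}\|_1|w_{1,i}|+\sum_j\|\theta_j\|_F.$$
The objective is
$$F(\xi)=\mathbb E_{(x,y)\sim P}L(f_1(\xi,x),y)+\kappa R_{\rm out}+\kappa'R_{\rm in},\qquad \kappa>0,\ \kappa'\ge0.$$
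The *penalized model*, $\kappa'=\kappa$, is theirs. In the *constrained model*, $\kappa'=0$ and an upper bound is imposed on $R_{\rm in}$.

Let $F_2(\xi)=F(W_1,W_2,0,0,0)$. Then $e(l)$ is the infimum of $F_2$ at width $l$, and $e(\infty)=\lim_l e(l)$. For $\xi_A,\xi_B$ in $\Omega_F(\lambda)=\{F\le\lambda\}$, the *gap* is $\inf_\gamma\max_tF(\gamma(t))-\lambda$, where $\gamma$ ranges over continuous paths joining them. The *depth* of a local minimum $\xi$ is the infimum of $\max_tF(\gamma(t))-F(\xi)$ over paths from $\xi$ to points of strictly smaller loss.

The next lemma transfers lower bounds from $f_2$ to $f_1$.

**Lemma 2.** *Let $L\ge0$ be 1-Lipschitz in its first argument, $|x|\le1$ and $\kappa\le1$. In the penalized model, and in the model constrained by $R_{\rm in}\le\kappa$, we have $F\ge\min(F_2,\kappa^2)$.*

*Proof.* If $R_{\rm in}\le\kappa$, then $|g|\le R_{\rm in}^{H+1}\le\kappa$. The branch then changes the data term by at most $\kappa\|W_2V_1\|_1$, so $F\ge F_2$. Otherwise we are in the penalized model, and $F\ge\kappa R_{\rm in}>\kappa^2$. ∎

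## 4 Warm up: One Data Point

The main theorem of Wang et al. [2020, Theorem 11] asserts that, in the penalized model, the gap at levels $\lambda\ge e(l)$ tends to zero with $m$. A single data point shows that this needs a correction.

**Theorem 3.** *Take $H=2$, scalar $\theta_1,\theta_2$, $d_y=d_g=d_o=1$, the squared loss, the sample $(x,y)=(e_1,4)$ and $\kappa'=\kappa\le1$. For all $m\ge2$ and $1\le l\le m$ there is $\xi_A$ with $F(\xi_A)>e(l)$ such that every path from $\xi_A$ to $\Omega_F(e(l))$ rises above $F(\xi_A)+\kappa$.*

*Proof.* One neuron fits the sample, so $e(l)\le4\kappa$. Define $\xi_A$ by
$$w_{1,1}=e_1,\qquad w_{2,2}=1,\qquad v_{2,1}=(V_1)_2=\theta_1=\theta_2=\sqrt2,$$
with all other entries zero. It fits the sample, and $F(\xi_A)=4\sqrt2\,\kappa$.

For any $\xi$ put
$$\alpha=\sum_i|w_{2,i}||w_{1,i}|,\qquad c=|W_2V_1|\,|\theta_1\theta_2|\sum_i|v_{2,i}||w_{1,i}|.$$
Then $f_1\le\alpha+c$, and the AM–GM inequality gives $R_{\rm out}+R_{\rm in}\ge\alpha+4c^{1/4}$. Thus $c\le1$ on $\Omega_F(e(l))$, while $c(\xi_A)=4$. The path therefore meets $\{c=1\}$. Since $(f_1-4)^2\ge\kappa(4-f_1)-\kappa^2/4$, at that point
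$$F\ge\kappa(3-\alpha)-\kappa^2/4+\kappa(\alpha+4)\ge6.75\,\kappa>(4\sqrt2+1)\kappa.\qquad∎$$

The example satisfies their hypothesis that strict local minima are bounded. Indeed, $F$ is invariant under rescaling a neuron, so only $\xi=0$ can be a strict local minimum.

The obstruction is that interpolating the last layer removes the output of the branch but leaves its penalty $\kappa'R_{\rm in}$. We therefore compare with $e(l)+\kappa'R_{\rm in}$. The added term vanishes in the constrained model and for two-layer networks.

## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

**Assumption 1.** Almost surely $|x|\le1$. The loss $L(\cdot,y)$ is convex and nonnegative, and $\mathbb EL(0,y)<\infty$.

**Assumption 2.** On each bounded set, $L(\cdot,y)$ is Lipschitz uniformly in $y$.

Under these assumptions $F$ is continuous. Normalizing the rows of $W_1$ and using compactness shows that $e(l)$ is attained.

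Say that $x$ *splits* a family of vectors if $u\cdot x>0>u'\cdot x$ for two of its members $u,u'$. We use the following form of the simplicial partition theorem.

**Lemma 4 [Matoušek, 1992].** *Let $2\le s\le M$. Any $M$ vectors in an open hemisphere of $S^{n-1}$ can be partitioned into classes with sizes in $[s,2s)$ so that every $x$ splits at most $c_n(M/s)^{1-1/d}$ classes.*

The published theorem concerns points and hyperplanes in $\mathbb R^d$, and central projection gives this form. For $d=1$, use consecutive blocks. Repeated vectors are handled by perturbation, since splitting is an open condition and there are finitely many partitions.

**Lemma 5 (pruning).** *Let $u_1,\dots,u_N\in S^{n-1}$, and let $a_i=(a_i',a_i'')\in\mathbb R^{d_y}\times\mathbb R^{d_g}$ satisfy $\sum_i\|a_i\|_1\le C$. Let $x$ have any distribution $P_x$ on the unit ball. For $1\le l\le2N/3$ there is $s\in[0,\infty)^N$ with at least $l$ zero entries such that*
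$$\sum_is_i\|a_i'\|_1\le\sum_i\|a_i'\|_1,\qquad \sum_is_i\|a_i''\|_1\le\sum_i\|a_i''\|_1,\tag{1}$$
$$\mathbb E_x\Big|\sum_i(s_i-1)a_i\sigma(u_i\cdot x)\Big|\le KC\,\Delta(N,l).\tag{2}$$
*Here $K$ depends only on $n$ and $d_y+d_g$. If $l\le N/8$, the right side of (2) can be replaced by $16C\sqrt l/N$.*

*Proof.* Call $i$ *light* if $\|a_i\|_1\le2C/N$. At least $N/2$ indices are light.

**Rounding a group.** Let $G$ consist of at least four light indices. Choose a nonzero $z\in\mathbb R^G$ with
$$\sum_Gz_i=\sum_Gz_i\|a_i'\|_1=\sum_Gz_i\|a_i''\|_1=0.$$
Since $z$ has entries of both signs, the set $\{t:1+tz_i\ge0\text{ for all }i\in G\}$ is a compact interval with $0$ in its interior. Let $t_G$ be a random endpoint of this interval, with probabilities chosen so that $\mathbb Et_G=0$. Set $s_i=1+t_Gz_i$ on $G$.

At least one $s_i$ vanishes, both sums in (1) are preserved, and $\sum_G|s_i-1|\le2|G|$. The error $Z_G(x)=\sum_G(s_i-1)a_i\sigma(u_i\cdot x)$ has mean zero, and
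$$|Z_G(x)|\le\frac{4C|G|}{N}\max_{i\in G}|u_i\cdot x|.\tag{3}$$
We round $l$ disjoint groups independently and keep $s_i=1$ elsewhere. By independence and Jensen's inequality, for some outcome the left side of (2) is at most
$$\mathbb E_x\Big(\sum_G\mathbb E_{t_G}|Z_G(x)|^2\Big)^{1/2}.\tag{4}$$
If $l\le N/8$, any $l$ disjoint groups of four light indices give $16C\sqrt l/N$.

For the bound (2), use groups of size at least $k_0=n(d_y+d_g)+4$. We can then also require $\sum_Gz_ia_iu_i^{\mathsf T}=0$. If $x$ does not split $G$, then either $\sigma(u_i\cdot x)=u_i\cdot x$ throughout $G$, or $\sigma(u_i\cdot x)=0$ throughout $G$. In both cases $Z_G(x)=0$. If $x$ splits $G$, the maximum in (3) is at most $\operatorname{diam}G:=\max_{i,j\in G}|u_i-u_j|$.

**Choosing the groups.** Implicit constants below depend only on $n$ and $k_0$. First suppose $l\le N/(16nk_0)$. Some open coordinate hemisphere contains at least $N/(4n)$ light vectors. Apply Lemma 4 to them with size parameter $4k_0l$. There are $\gtrsim N/l$ classes, and each $x$ splits $\lesssim(N/l)^{1-1/d}$ of them. By averaging, some class $B$ satisfies
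$$(P_x+\pi)\{x\text{ splits }B\}\lesssim(l/N)^{1/d}.\tag{5}$$

Apply Lemma 4 again, to $B$, with size parameter $k_0$. This gives more than $2l$ groups of size less than $2k_0$. Each $x$ splits $\lesssim l^{1-1/d}$ of them, and it splits none unless it splits $B$.

Two unit vectors $u,u'$ are split with $\pi$-probability at least $|u-u'|/4$. Hence
$$\sum_G\operatorname{diam}G\le4\,\mathbb E_\pi\#\{G\text{ split by }x\}\lesssim(l/N)^{1/d}\,l^{1-1/d}=lN^{-1/d}.$$
So $l$ of the groups have diameter $\lesssim N^{-1/d}$, and we round these. By (3) and (5), the quantity (4) is
$$\lesssim(l/N)^{1/d}\cdot l^{\frac12-\frac1{2d}}\cdot CN^{-1-1/d}=C\Delta(N,l).$$

**Larger $l$.** Let $l>N/(16nk_0)$. If $N<96nk_0$, delete any $l$ neurons and enlarge $K$. Otherwise apply the previous case repeatedly, discarding $\lfloor N/(48nk_0)\rfloor$ neurons each time, until at least $l$ are gone. At least $N/3$ remain before each round. The number of rounds is bounded, and by (1) each costs $\lesssim C\Delta(N,l)$. ∎

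The next lemma shows that (2) is nearly optimal, even when all remaining neurons are allowed to move.

**Lemma 6 (networks that resist pruning).** *There are a probability measure $\mu$ on the unit ball and a unit vector $v$, with $v\cdot x\ge1/(4\sqrt d)$ on the support of $\mu$, for which the following holds. Fix $\epsilon,C_1>0$. For all large $m$ and all $1\le k\le m$, there is a set $A\subset\{p\in\mathbb R^d:|p|\le\frac12\}$ of $m+k$ points such that*
$$\mathbb E_\mu\Big|\sum_{p\in A}\sigma(\bar p\cdot x)-f(x)\Big|\ge k^\beta m^{-2/d-\epsilon}$$
*for every $f=\sum_{i=1}^mc_i\sigma(w_i\cdot x)$ with $\sum_i|c_i||w_i|\le C_1m$.*

*Proof.* We show that a better approximation would give a short record predicting part of $A$, and that a random $A$ has no such record. It suffices to take $\epsilon<1$ and prove the bound with $5\epsilon$ in place of $\epsilon$. Implicit constants depend on $n,\epsilon,C_1$.

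Write $x=(\omega,b)\in\mathbb R^d\times\mathbb R$, and put
$$X_j=\{|\omega-e_j|\le\tfrac1{4d},\ |b|\le2\},\qquad X=\bigcup_{j=1}^dX_j.$$
Take $\mu$ uniform on $X/3$ and $v=(1,\dots,1,0)/\sqrt d$. By homogeneity we may work with the uniform law on $X$, at the cost of a factor 3.

Fix $4(m+k)$ *sites* in $\{|p|\le\frac12\}$, at mutual distances at least $h=c\,m^{-1/d}$, where $c=c(n)\in(0,1)$. Divide them into blocks of four. The set $A$ will contain one site from each block. Put
$$\Lambda=m^\epsilon,\quad\delta=h/\Lambda,\quad\tau=k^\beta/\Lambda^2,\quad J=\lceil k/\Lambda\rceil,\quad\zeta=\Lambda^2k^{-1/d}.$$
Let $T_A=\sum_{p\in A}\sigma(\bar p\cdot x)$. Call $A$ *compressible* if some $f$ as in the statement has $\mathbb E_X|T_A-f|\le\delta^2\tau$. Since $\delta^2\tau=c^2k^\beta m^{-2/d-4\epsilon}$, we need only find one $A$ that is not compressible.

**Step 1: test functions.** Fix an integer $r\ge1/\epsilon$. Choose $\varphi_0\in C_c^\infty(-1,1)$ such that $\varphi=\varphi_0^{(2r)}$ has $\varphi(0)=1$. Let $\eta_j$ be a smooth probability density supported in $\{|\omega-e_j|\le\frac1{4d}\}$. For a site $p$ define
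$$\phi_{p,j}(x)=\operatorname{vol}(X)\,\eta_j(\omega)\,\varphi''(-\bar p\cdot x/\delta).$$
This function is bounded by $O(1)$ and is $O(m^2)$-Lipschitz. It is supported in the slab $S_{p,j}=\{x\in X_j:|\bar p\cdot x|\le\delta\}$.

For $w=(w',w_n)$, two integrations by parts in $b$ give
$$\mathbb E_X\big[\phi_{p,j}(x)\sigma(w\cdot x)\big]=\delta^2|w_n|\,\psi_j\Big(\frac{w'/w_n-p}{\delta}\Big),\qquad\psi_j(z)=\int\eta_j(\omega)\varphi(\omega\cdot z)\,d\omega.$$
The expectation is zero if $w_n=0$. We have $\psi_j(0)=1$. The $r$-th power of the Laplacian in $\omega$ sends $\varphi_0(\omega\cdot z)$ to $|z|^{2r}\varphi(\omega\cdot z)$, so integration by parts also gives $|\psi_j(z)|\lesssim|z|^{-2r}$.

Suppose $A$ is compressible, with approximant $f$. Call a site *spoiled* if its distance from $w'/w_n$ is less than $h/2$ for some neuron $w$ of $f$ with $w_n\ne0$. At most $m$ sites are spoiled. At any other site, for every $j$,
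$$\delta^{-2}\,\mathbb E_X[\phi_{p,j}(T_A-f)]=\mathbf 1_A(p)+O(m\Lambda^{-2r})=\mathbf 1_A(p)+O(1/m).$$

Fix, independently of $A$, an $m^{-4}$-net $X'\subset X$ of size $m^{O(1)}$. Push the signed measure with density $\delta^{-2}(T_A-f)$ to nearest net points. Since $\tau\le m$, we obtain a signed measure $\nu$ on $X'$, of total variation at most $\tau$, such that
$$\Big|\int\phi_{p,j}\,d\nu-\mathbf 1_A(p)\Big|\le\frac18\quad\text{for all unspoiled }p\text{ and all }j.\tag{6}$$
If $k<\Lambda$, then $\tau<1/\Lambda$, and (6) fails at an unspoiled point of $A$. In that case no $A$ is compressible. From now on let $k\ge\Lambda$.

**Step 2: records.** A *record* is a sequence $(x_t,\varepsilon_t)_{t\le J}$ in $X'\times\{-1,0,1\}$. It determines
$$Y_{p,j}=\frac\tau J\sum_t\varepsilon_t\phi_{p,j}(x_t),\qquad N_{p,j}=\#\{t:x_t\in S_{p,j}\}.$$
Call $(p,j)$ *sparse* if $N_{p,j}\le\zeta J$. Let $\hat A$ be the set of sites $p$ that have a sparse pair with $Y_{p,j}>\frac12$. This set depends only on the record.

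Given one point of each $X_j$, at most one site has all $d$ points in its respective slabs. Indeed, their $\omega$-components form a matrix within $1/4$ of the identity in operator norm. Two such sites would therefore be within $\frac83\sqrt d\,\delta<h$ of each other. It follows that
$$\sum_p\prod_{j=1}^dN_{p,j}\le J^d.$$
Hence at most $\zeta^{-d}\le k/2$ sites have no sparse pair.

Now draw the entries of a record independently. Choose $(x,\operatorname{sign}\nu(x))$ with probability $|\nu(x)|/\tau$, and give the remaining probability to a fixed entry with $\varepsilon=0$. Then $\mathbb EY_{p,j}=\int\phi_{p,j}\,d\nu$. There are two cases.

- If $\Pr(x_t\in S_{p,j})>2\zeta$, Chernoff's bound shows that $(p,j)$ is sparse with probability at most $e^{-\zeta J/4}\le e^{-\Lambda/4}$.
- Otherwise $\tau\varepsilon_t\phi_{p,j}(x_t)$ has size $O(\tau)$ and variance $O(\tau^2\zeta)$. Since $\tau^2\zeta+\tau\le2k/\Lambda^2$, Bernstein's inequality gives $\Pr(|Y_{p,j}-\mathbb EY_{p,j}|>\frac14)\le2e^{-c'\Lambda}$.

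There are $O(m)$ pairs, so some record has $|Y_{p,j}-\mathbb EY_{p,j}|\le\frac14$ for every sparse pair. By (6), its set $\hat A$ agrees with $A$ at every unspoiled site that has a sparse pair. Thus $|A\triangle\hat A|\le m+k/2$, which is equivalent to
$$|\hat A\cap A|-|\hat A\setminus A|\ge k/2.\tag{7}$$

**Step 3: counting.** Choose the site of $A$ in each block uniformly and independently. Fix a set $\hat A$, and let $\Sigma$ be the contribution of one block to the left side of (7). If the block contains exactly one site of $\hat A$, then $\mathbb E3^\Sigma=\frac14\cdot3+\frac34\cdot\frac13=1$. Otherwise $\Sigma\le0$. By Markov's inequality, (7) has probability at most $3^{-k/2}$.

The number of records is $(3|X'|)^J=\exp(O(k\log m/\Lambda))$, which is less than $3^{k/2}$ for large $m$. So some $A$ satisfies (7) for no record, and this $A$ is not compressible. ∎

### 5.2 Main Theorem

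**Theorem 7.** *Let Assumptions 1 and 2 hold, with $m\ge4d_y$ and $1\le l\le m/2$. Suppose $\xi_A,\xi_B\in\Omega_F(\lambda)$ both satisfy $R_{\rm out}+R_{\rm in}\le C$ and $R_{\rm in}\le Q$. Let $L_0$ be a Lipschitz constant of $L$ on the ball of radius $C+C^{H+2}$, and put $\Gamma=L_0C(1+C^{H+1})$. Then there is a continuous path $\gamma$ from $\xi_A$ to $\xi_B$ on which $R_{\rm in}\le Q$ and*
$$F(\gamma(t))\le\max\{\lambda,\ e(l)+\kappa'Q\}+K\Gamma\,l^{\frac n{2(n-1)}}m^{-\frac{n+1}{n-1}}.$$
*The constant $K$ depends only on $n$ and $d_y+d_g$. If $l\le m/12$, the last term can be replaced by $22\,\Gamma\sqrt l/m$.*

**Remark.** The norm bound is automatic. One can take $C=\lambda/\kappa$ in the penalized model, and $C=\lambda/\kappa+Q$ in the model constrained by $R_{\rm in}\le Q$. No assumption on local minima or on the rank of $W_2$ is needed.

*Proof.* We connect each endpoint to the same optimal two-layer network with $l$ neurons. Note that $F$ depends on $V_1$ only through $U=W_2V_1$.

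**Step 1: route the branch through few neurons.** Choose a set $I$ of at most $d_y$ indices whose columns span the column space of $W_2$. There is $V_1'$, with zero rows outside $I$, such that $W_2V_1'=U$. Move $V_1$ linearly to $V_1'$. This leaves $F$ unchanged. From now on, changing columns of $W_2$ outside $I$ does not affect $U$.

**Step 2: vacate $l$ neurons.** There are $N\ge3m/4$ indices outside $I$, so $l\le2N/3$. Apply Lemma 5 to them, with
$$u_i=w_{1,i}/|w_{1,i}|,\qquad a_i=|w_{1,i}|\,(w_{2,i},v_{2,i}).$$
If $w_{1,i}=0$, choose $u_i$ arbitrarily. For $t\in[0,1]$, multiply both $w_{2,i}$ and $v_{2,i}$ by $1+t(s_i-1)\ge0$.

By (1), neither $R_{\rm out}$ nor $R_{\rm in}$ increases. In particular $|f_1|\le C+C^{H+2}$ throughout. The map $z\mapsto Ug(\theta,z)$ is $C^{H+1}$-Lipschitz, so $f_1(x)$ changes by at most
$$(1+C^{H+1})\Big|\sum_{i\notin I}(s_i-1)a_i\sigma(u_i\cdot x)\Big|.$$
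After enlarging $K$, we have $F\le\lambda+K\Gamma\Delta(m,l)$ on this segment. If $l\le m/12$, the second bound of Lemma 5 gives $F\le\lambda+22\Gamma\sqrt l/m$ instead. At the end, $l$ neurons outside $I$ have $w_{2,i}=0$ and $v_{2,i}=0$.

**Step 3: install the two-layer optimum.** Move the rows of $W_1$ for these $l$ neurons to those of a network attaining $e(l)$. This does not change $F$. Call the resulting point $\xi'$, and let $W_2^*$ be the optimal output matrix, supported on these neurons. Since the corresponding rows of $V_1'$ vanish, $W_2^*V_1'=0$.

Move $W_2$ linearly to $W_2^*$. With the other parameters fixed, $F$ is convex in $W_2$. Therefore
$$F\le(1-t)F(\xi')+t\big(e(l)+\kappa'R_{\rm in}(\xi')\big)$$
on this segment. Then shrink $V_1,V_2,\theta$ linearly to zero. The product $U$ stays zero, so $F$ does not increase, and it ends at $e(l)$.

**Step 4: match the two halves.** The paths from $\xi_A$ and $\xi_B$ may place the optimal neurons in different positions. Since $l<m$, there is an idle position. Copy an active row into it, and transfer the output weight linearly. This moves a neuron while keeping $F$ constant, as in Baturin [2026]. Finitely many such moves make the placements agree, and the idle rows can then be matched freely. ∎

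**Corollary 8.** *Fix the learning problem and $C,Q$, and consider endpoints as in Theorem 7.*

1. *At each fixed level $\lambda>e(\infty)+\kappa'Q$, the gap is $O(m^{-\frac{n+1}{n-1}})$.*
2. *Uniformly over $\lambda\ge e(\infty)+\kappa'Q$, the gap is $O(m^{-\frac{n+2}{2(n-1)}})$. For two-layer networks this covers every nonempty sub-level set.*

*Proof.* For the first claim, fix $l$ with $e(l)+\kappa'Q\le\lambda$.

For the second, an optimal two-layer network of width $2l$ has $R_{\rm out}\le\mathbb EL(0,y)/\kappa$. Lemma 5 with $N=2l$ gives $e(l)-e(2l)=O(l^{-\frac{n+2}{2(n-1)}})$. Summing over $l,2l,4l,\dots$ gives the same bound for $e(l)-e(\infty)$. Now take $l=\lfloor m/2\rfloor$ in Theorem 7. ∎

### 5.3 Lower Bounds

In this subsection $\kappa$ is any fixed number in $(0,\kappa_0]$, where $\kappa_0$ is small and depends only on $n$. The branch has any architecture, and the model is either of those in Lemma 2. The endpoints have their branch switched off, so $Q=0$ and the results also hold for two-layer networks. The distributions depend on $m$, but the levels, norm bounds and Lipschitz constants do not.

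**Theorem 9.** *Let $d_y=1$ and $L(u,y)=|u-y|$. There are $\lambda,c>0$, depending only on $n$ and $\kappa$, with the following property. For every $m$ there is a distribution with $|x|,|y|\le1$ for which $e(1)\le\lambda/2$ and $F$ has a local minimum of value $\lambda$ and depth at least $c\,m^{-\frac{n+1}{n-1}}$.*

*Proof.* Choose $p_1,\dots,p_m$ in $\{|p|\le\frac12\}$, at mutual distances at least $2h$, where $h=c_n'm^{-1/d}\le\frac12$. Put $\rho=\kappa^2/8$, and let $\xi_A$ be the two-layer network
$$T(x)=\frac\rho m\sum_i\sigma\Big(\frac{\bar p_i}{|\bar p_i|}\cdot x\Big).$$
Let $\omega\in S^{d-1}$ and $b\in[-1,1]$ be independent and uniform. Let $P_1$ be the equal mixture of $\pi$, the point mass at $e_n$, the law of $(\omega,1)/2$ and the law of $(\omega,-b)/2$.

With probability $\frac14$, draw $x\sim P_1$ and set $y=T(x)$. Otherwise set $(x,y)=(-e_n,8\rho)$. Then $F(\xi_A)=\lambda:=(6+\kappa)\rho$. The single neuron $8\rho\,\sigma(-x_n)$ shows that $e(1)\le\frac94\rho+8\kappa\rho\le\lambda/2$.

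Let $\mathcal O$ be the open neighbourhood of $\xi_A$ defined by
$$w_{1,i}\in\{a\bar p:a>0,\ |p-p_i|<h\}\quad\text{for every }i.$$
On its closure, $f_2(-e_n)=0$. Write $E=\mathbb E_{P_1}|f_2-T|$. Then
$$\sum_i|w_{2,i}||w_{1,i}|\ge c_\pi^{-1}\mathbb E_\pi f_2\ge\rho-4E/c_\pi.$$
For $\kappa\le c_\pi/32$ it follows that
$$F_2\ge\lambda+E/8\quad\text{on }\overline{\mathcal O}.\tag{8}$$
Since $\kappa^2\ge\lambda+\rho$, Lemma 2 gives $F\ge\lambda$ on $\overline{\mathcal O}$. So $\xi_A$ is a local minimum, and every path to a smaller loss meets $\partial\mathcal O$.

It remains to bound $E$ on $\partial\mathcal O$. Let $\psi$ be smooth and radial on $\mathbb R^d$, with $\psi(0)=1$ and $\psi(p)=0$ for $|p|\ge1$. Fourier inversion in polar coordinates gives $\psi(p)=\mathbb E_\omega\varphi(\omega\cdot p)$, where $\varphi(t)$ is a constant multiple of $\int_0^\infty\hat\psi(r)\cos(rt)r^{d-1}dr$. The functions $\varphi,\varphi',\varphi''$ are bounded. For $\chi(t)=\varphi((t-\omega\cdot p_i)/h)$ and $|t|\le1$, Taylor's formula reads
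$$\chi(t)=\chi(-1)+\chi'(-1)\sigma(t+1)+\int_{-1}^1\chi''(b)\sigma(t-b)\,db.$$
Substitute $t=\omega\cdot q_j$ with $|q_j|\le1$, sum with arbitrary real coefficients $a_j$, and average over $\omega$. This gives
$$\Big|\sum_ja_j\psi\Big(\frac{q_j-p_i}h\Big)\Big|\lesssim h^{-2}\,\mathbb E_{P_1}\Big|\sum_ja_j\sigma(\bar q_j\cdot x)\Big|.\tag{9}$$

At a point of $\partial\mathcal O$, some $w_{1,i}$ is either zero or a positive multiple of $\bar p$ with $|p-p_i|=h$. Apply (9) to $T-f_2$ with this $i$. Only the $i$-th neuron of $T$ contributes to the left side, which is therefore at least $\rho/(2m)$. Hence $E\gtrsim\rho h^2/m$. Now (8) and Lemma 2 give the claimed depth. ∎

For growing $l$ we use an extra output coordinate to force every path through a network that approximates $m+l-1$ neurons at once.

**Theorem 10.** *Let $d_y=3$ and $L(u,y)=|y_1u_1+y_2u_2-y_3|$. Fix $\epsilon>0$. For all large $m$ and all $2\le l\le m$, there is a distribution with $|x|,|y|\le1$ for which $F$ has two global minima, of value $e(l)=e(\infty)$, whose gap at that level is at least $\Delta(m,l)\,m^{-\epsilon}$.*

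*Proof.* Take $\mu,v,A$ from Lemma 6, with $k=l-1$, $C_1=8(1+1/c_\pi)$ and $\epsilon/2$ in place of $\epsilon$. Split $A$ into sets $A_0,A_1$ of sizes $m$ and $l-1$. Put $T_i=\frac1{2m}\sum_{p\in A_i}\sigma(\bar p\cdot x)$, so that $0\le T_i\le1$ on the unit ball. Let $b_1,\dots,b_d$ be an orthonormal basis of $v^\perp$, and let $\rho=\kappa c_\pi/8$.

For a function $f$ with first two coordinates $f^1,f^2$, define
$$\mathcal E(f)=\frac{\mathbb E_\pi|f^1-\rho|}{c_\pi}+|f^2(v)-\rho|+\sum_{j,\pm}|f^2(\pm b_j)|+D_2,$$
$$D_2=\mathbb E_\mu\Big|f^1-\rho T_0-\frac{T_1-T_0}{v\cdot x}f^2\Big|.$$
Each of these $2d+3$ terms has the form $\mathbb EL(f(x),y)$, with labels bounded in terms of $n$. Mix their distributions equally and multiply the labels by $(2d+3)\kappa$. The data term is then $\kappa\mathcal E$, and $|y|\le1$ if $\kappa_0$ is small.

Now let $f=f_2(\xi,\cdot)$ and $\alpha_j=\sum_i|(W_2)_{ji}||w_{1,i}|$. Put
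$$D_1=\alpha_2-f^2(v)+\sum_{j,\pm}|f^2(\pm b_j)|\ge0,\qquad\lambda=\kappa\rho(1+1/c_\pi)\le\kappa^2/4.$$
Since $\mathbb E_\pi f^1\le c_\pi\alpha_1$, we have
$$F_2\ge\lambda+\kappa(D_1+D_2).\tag{10}$$
The two-layer networks $(\rho T_0,0,0)$ and $(\rho T_1,\rho\,\sigma(v\cdot x),0)$ use $m$ and $l$ neurons respectively, and both have loss exactly $\lambda$. By (10) and Lemma 2 they are global minima, and $e(l)=e(\infty)=\lambda$.

Every path between them contains a point where $f^2(v)=\rho/2$. If $F>2\lambda$ there, we are done for large $m$. Otherwise Lemma 2 gives $F\ge F_2$ there, and $\alpha_1\le2\lambda/\kappa$.

At this point write $f^2=\sum_ic_i\sigma(u_i\cdot x)$ with $|u_i|=1$, and set $\ell_i=\sum_j|u_i\cdot b_j|\le d$. On the support of $\mu$,
$$|\sigma(u_i\cdot x)-(v\cdot x)\sigma(u_i\cdot v)|\le\ell_i.$$
Moreover $\sum_ic_i\ell_i=\sum_{j,\pm}f^2(\pm b_j)$ and $\sum_{c_i<0}|c_i|\le\alpha_2-f^2(v)$. Therefore
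$$\Big|f^2(x)-\frac\rho2\,v\cdot x\Big|\le\sum_ic_i\ell_i+2\sum_{c_i<0}|c_i|\ell_i\le2d\,D_1.$$
Inserting this in $D_2$ and using $v\cdot x\ge1/(4\sqrt d)$ gives
$$\mathbb E_\mu\Big|f^1-\frac\rho{4m}\sum_{p\in A}\sigma(\bar p\cdot x)\Big|\le D_2+8d^{3/2}D_1.$$
The network $(4m/\rho)f^1$ has $m$ neurons and total weight at most $C_1m$. By Lemma 6, the left side is at least $\frac\rho4(l-1)^\beta m^{-1-2/d-\epsilon/2}$. Together with (10), this proves the theorem for large $m$. ∎

### 5.4 Discussion

Theorem 9 shows that Theorem 7 is sharp up to constants for fixed $l$, and so is the first part of Corollary 8. Theorem 10 shows that the exponent is sharp for every $l=m^\eta$. With $l=\lfloor m/2\rfloor$, it also shows that the exponent in the second part of Corollary 8 is sharp.

The upper bounds cover the setting of Baturin [2026], which has a globally Lipschitz loss and possibly unbounded inputs. By homogeneity, one applies Lemma 5 to the law of $x/|x|$ weighted by $|x|$, which needs only $\mathbb E|x|<\infty$. Once the rows have been normalized as in his paper, our path never moves an active row, so it respects his constraint on $W_1$.

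The lower bounds are worst-case statements over distributions and convex Lipschitz losses, and Theorem 10 uses a vector output. We do not claim optimality for smooth losses, or for scalar outputs with growing $l$. We also leave open whether the factor $m^{-\epsilon}$ can be removed.

## 6 Conclusion

Above the loss of the best two-layer network with $l$ neurons, plus any penalty on the inner weights of the branch, the sub-level sets of a skip-connection network are connected up to $O(l^{n/(2n-2)}m^{-(n+1)/(n-1)})$. This exponent is optimal, and the comparison with $e(l)$ alone fails when the inner weights are penalized. At a fixed level, the worst-case depth of a bad local minimum is of order $m^{-(n+1)/(n-1)}$, which decays faster than $1/m$ in every dimension.
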